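# Incremental Congruence Closure for Sequences of Given Lengths in Polylogarithmic Amortized Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for the SMT theory of sequences handle concatenation by case splits that need not terminate, and the theory is now known to be undecidable. We show that once the sequence lengths and the values of the integer variables are given, in binary, no case splitting is needed. Our deterministic procedure receives Horn constraints one at a time, over concatenation, extraction, element access, update, reversal, nested sequences and uninterpreted functions. After each constraint it decides satisfiability and reports the entailed equalities between variables. The total time is $O(n\log^8 N)$, where $n$ is the size of the constraints and $N$ is a given bound on $n$, the total length and the integer values. Equations may be arbitrarily cyclic. Element sorts cannot be constrained to be finite, and constraints cannot be retracted. Under the Strong Exponential Time Hypothesis, allowing retraction forces nearly quadratic total time.

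## 1 Introduction

Programs slice, concatenate, read and overwrite vectors, and a verifier must track which of the results are equal. Sheng et al. [17] proposed a theory of sequences for this purpose, with two calculi implemented in cvc5. Their goals were to cover the common operations, to allow arbitrary element types, and to reason efficiently. They identify concatenation as the expensive operation, and their splitting rule for it as the cause of non-termination. Gambhir [7] has since proved word equations with length constraints undecidable, so the whole theory has no decision procedure.

This leaves open where the cost lies. A solver must search for lengths and indices, and it must work out what the equations imply for those values. For uninterpreted functions, equational consequences are found by congruence closure, which is incremental, finds every entailed equality, and takes near-linear total time [5, 15]. We show that sequences have such a procedure too. When lengths and integer values are given, no sort is constrained to be finite, and constraints are only added, the amortized cost per input symbol is polylogarithmic in the numbers involved (Theorem 1).

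There are two obstacles. First, an equation between overlapping parts of a sequence can identify exponentially many positions. Second, consequences flow in both directions. A long equation implies equalities between short pieces, and these can add up to a new long equality. That equality can pass through a function symbol and produce another long equation. There may be linearly many such rounds, so even an optimal offline solver would take quadratic time if it were restarted for each round.

Our data structure gives names to windows of every scale. The names come from *anchors*, which spread along equations and are combined in the manner of a binary counter. As a result, the names in one region of one scale change only $O(\log^2N)$ times, however many equations arrive. Information can therefore pass both up and down the scales without the costs multiplying.

Section 2 fixes notation and Section 3 states the results. Section 4 presents the data structure, and Section 5 builds congruence closure on it. Section 6 explains why the restrictions are needed, and Section 7 concludes. Proofs are in the appendix.

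**Related work:** For a fixed system of word equations with lengths in binary, Plandowski and Rytter [16] gave a polynomial-time algorithm. Agol, Hass and Thurston [2] gave one for the closely related problem of counting orbits of interval pairings. Gawrychowski et al. [9] solve $m$ substring equations on a string of length $N$ in time $O(N+m)$; see also [18]. These algorithms are offline. Our contribution is the online setting, with entailment between whole sequences.

Procedures for fixed-width bit-vectors [3, 4] cut terms into aligned slices, of which there can be $\Theta(N)$. Dynamic string structures [8, 14] support concatenation, splitting and equality tests in polylogarithmic time. Their strings have known contents, however, and two strings cannot be *asserted* equal. Jeż et al. [10] give decision procedures for sequences of unknown length, with regular constraints and without length arithmetic.

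We use several known ideas. Naming windows at doubling scales goes back to [11], and passing equations down through such scales is used in [9]. Restricting attention to neighbourhoods of endpoints appears in [13, 16]. Consistently chosen sample positions, with periodic regions treated separately, appear in [12].

## 2 Preliminaries

Sorts are built from $\mathsf{Int}$ and uninterpreted sorts by the constructor $\mathsf{Seq}(\cdot)$. An uninterpreted sort may denote any nonempty set. The symbols are those of linear integer arithmetic, uninterpreted functions, and, at each sequence sort,
$$\epsilon,\quad \mathsf{unit},\quad |\cdot|,\quad \mathsf{nth},\quad \mathsf{update},\quad \mathsf{extract},\quad +\!\!+,\quad \mathsf{rev}.$$
The last symbol is reversal. The others have the semantics of [17], with indices starting at $0$. Out of bounds, $\mathsf{nth}$ is an arbitrary function of its arguments and $\mathsf{update}$ changes nothing. The term $\mathsf{extract}(S,i,j)$ is the longest part of $S$ that starts at $i$ and has length at most $j$. It is empty if $i$ is out of bounds or $j\le0$.

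A *flat atom* has the form $v\approx v'$, $v\approx f(v_1,\dots,v_k)$ or $i\le j$, where all arguments are variables. A *Horn constraint* has the form
$$v_1\approx v_1'\wedge\dots\wedge v_k\approx v_k'\ \to\ \varphi\qquad(k\ge0),$$
where $\varphi$ is a flat atom or $\bot$. Naming subterms turns any conjunction of literals into Horn constraints of linear size.

We use a RAM with $O(\log N)$-bit words, where $N\ge2$. Dictionaries are tries whose nodes are balanced search trees. Accessing a key of $k$ words takes time $O(k\log N)$.

## 3 Sequences of Given Lengths

**Definition 1.** An *arithmetic assignment* $\alpha$ gives a value to every integer variable and a length to every sequence variable. An *$\alpha$-model* is an interpretation with these values and lengths.

In the online problem, each variable comes with its $\alpha$-value when it first appears.

**Theorem 1.** *Let Horn constraints with $n$ symbols in total arrive one at a time, together with an arithmetic assignment $\alpha$. Suppose that $N$ is given in advance and bounds $n$, the sum of the lengths, and the absolute values of the numerals and integer variables. There is a deterministic procedure, with total running time $O(n\log^8N)$, that after each constraint:*

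1. *decides whether the constraints so far have an $\alpha$-model;*
2. *if they do, maintains the partition of the variables by equality in all their $\alpha$-models, reporting every merge of two classes.*

*In the second case, a single $\alpha$-model of the constraints falsifies all non-entailed equalities between variables.*

*Example 1.* Let $S$ and $T$ have coprime lengths near $2^{60}$, and assume $S+\!\!+T\approx T+\!\!+S$. Then all their elements are equal. So for in-bounds $j$, the sequence $U=\mathsf{update}(S,i,\mathsf{nth}(T,j))$ equals $S$. If also $f(U)\approx S'+\!\!+T'$ and $f(S)\approx T'+\!\!+S'$, congruence yields a new cyclic equation. Repeating this pattern gives linearly many rounds of deduction.

### 3.1 Sequences as Ranges

A *range* is a nonempty integer interval $[a,a+\ell)\subseteq[0,N)$, with *endpoints* $a$ and $a+\ell-1$. Asserting $[a,a+\ell)\approx[b,b+\ell)$ adds the edges $\{a+t,b+t\}$, for $0\le t<\ell$, to a graph on the *positions* $\mathbb Z$. The *depth* of such an edge is $d_\ell(t)=\min(t,\ell-1-t)$.

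Write $x\sim y$ if $x$ and $y$ are connected. For ranges of equal length, write $I\sim J$ if corresponding positions are connected. This holds exactly when $I$ and $J$ have the same contents in every string that satisfies the assertions.

**Theorem 2.** *Given $N$, a deterministic data structure supports registering a range and asserting $I\approx J$ for registered ranges of equal length, without retraction. It maintains the partition of the registered ranges under $\sim$ and reports every merge. Any $m$ operations take total time $O(m\log^8N)$.*

## 4 The Range Structure

Write $x\equiv_r y$ if $x+t\sim y+t$ for all $|t|\le r$. This is an equivalence relation that only grows over time. It implies $x+t\equiv_{r-|t|}y+t$ for $|t|\le r$. The two ends of an edge of depth $d$ are related by $\equiv_d$.

Let $R$ be the least positive integer with $2^R>N+700R$. Thus $R=\Theta(\log N)$.

### 4.1 A Single Scale

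A *layer* has an integer parameter $g\in[1,N]$. Put $D=2Rg$ and $u=4D$. Its *cells* are the intervals $[kg,(k+1)g)$ and its *blocks* are the intervals $[ku,(k+1)u)$. A block therefore has $8R$ cells. The layer accepts two requests.

- *Open* a block contained in $[-40u,N+40u)$. Its cells and positions are then also called open.
- Insert a *link* $(a,b)$, which must satisfy $a\equiv_{4u}b$. The request is ignored if $a=b$. Otherwise $a,b\in[0,N)$, and the request also opens the blocks that meet $[a-u,a+u]\cup[b-u,b+u]$.

Let $\leftrightarrow_w$ be the equivalence relation generated by the pairs $(a+t,b+t)$, where $(a,b)$ is a link and $|t|\le w$.

**Definition 2.** A *name* is a triple $\nu=(\beta,p,t)$. It is either *plain*, with $p=\infty$ and $|t|\le D$, or *cyclic*, with $0\le t<p<g$. Its position is $\mathrm{pos}(\nu)=\beta+t$. Its successor $\nu^+$ is the triple obtained by increasing $t$ by one, modulo $p$ in the cyclic case.

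**Lemma 1.** *A layer can maintain a name $\nu(x)$ for every open position $x$ so that the following hold after each request.*

- **(N1)** *If $x,y$ are open and $x\leftrightarrow_u y$, then $\nu(x)=\nu(y)$.*
- **(N2)** *$x\equiv_{2u}\mathrm{pos}(\nu(x))$. If $\nu(x)=(\beta,p,t)$ is cyclic, then also $\beta\equiv_{2u}\beta+p$.*
- **(N3)** *Each open block splits into $O(R^2)$ intervals, called pieces. Each piece lies in one cell, and $\nu(x+1)=\nu(x)^+$ within it. The pieces and their first names can be listed in time $O(R^3)$.*
- **(N4)** *The layer reports an open block whenever a name in it changes. Each block is reported $O(R^2)$ times in total, and $k$ requests take time $O(kR^3)$.*

We now describe the construction.

**Anchors.** An anchor $z$ has a *rank* $i\ge0$, an *origin* $o(z)$, and a *width* $w_i=u+D+2ig$. It is *active* until it is *stopped*. It may acquire an *heir* and a *parent*, both of rank $i+1$. Every cell, open or not, has one slot for each rank. A slot is written at most once, with a *mark* $(z,x)$, where $x$ lies in the cell.

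When a cell is first opened, it creates an anchor of rank $0$ whose origin is its left end. Every new anchor *visits* its origin. Suppose that an active anchor $z$ of rank $i$ has a mark $(z,x)$, that $(a,b)$ or $(b,a)$ is a link, and that $|x-a|\le w_i$. Then $z$ visits $x-a+b$, once for each such mark and oriented link. Pending visits of stopped anchors are discarded.

A visit of $z$ to $x$ inspects the rank-$i$ slot of the cell containing $x$. If the slot holds $(z,x)$, nothing happens. Otherwise one of three rules applies.

- **Mark.** The slot is empty. Write $(z,x)$ into it.
- **Cycle.** The slot holds $(z,x')$ with $x'\ne x$. Stop $z$ and call it *cyclic*, with period $|x-x'|$.
- **Meet.** The slot holds a mark of another anchor $z'$, active or not. Stop $z$. If neither anchor has an heir, create an anchor of rank $i+1$ with origin $x$ and make it the heir of both. The parent of $z$ is its own heir if it has one, and otherwise the heir of $z'$.

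Following parents from the rank-$0$ anchor of an open cell leads to an active or cyclic anchor, the *root* of the cell. If the root is cyclic, the cell is *periodic* and inherits its period. This status is permanent.

**Groups.** Periodic cells are kept in groups. A group has a leader cell, a period $p$, and an offset $f_c$ modulo $p$ for each member $c$. A newly periodic cell forms its own group, with offset $0$. The next rule is applied once for every link $(a,b)$ and pair of periodic cells $c,c'$ such that $a+t\in c$ and $b+t\in c'$ for some $|t|\le u$.

- **Join.** Exchanging the two sides if necessary, assume that the group of $c$ is not the larger one. Put $\delta=b-a+f_{c'}-f_c$. If the groups coincide, replace $p$ by $\gcd(p,\delta)$. Otherwise add $\delta$ to every offset in the group of $c$, move its members to the group of $c'$, and take the gcd of the two periods.

**Names.** A request ends when no visit or Join is pending. The *candidates* of an open position $x$ are the pairs $(o(z),t)$ such that $z$ is active, $(z,x-t)$ is a mark, and $|t|\le D$. If $x$ has candidates, let $(\beta,t)$ be the lexicographically least and put $\nu(x)=(\beta,\infty,t)$. Otherwise, as we will show, the cell $c$ of $x$ is periodic. We then put
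$$\nu(x)=\bigl(\beta,\ p,\ (x+f_c-\beta)\bmod p\bigr),$$
where $p$ is the period of its group and $\beta$ is the left end of the leader.

### 4.2 Combining the Scales

Put $g_j=2^j$ and $u_j=8Rg_j$. Put $r_0=0$, and $r_j=12u_j$ for $j\ge1$. Let $H=O(R)$ be the least $j\ge1$ with $r_j\ge N$. For $1\le j\le H$, *level $j$* is a layer with parameter $g_j$. We write $\nu_j$ for its names and $\leftrightarrow^j$ for its relation $\leftrightarrow_{u_j}$.

*Level $0$* is a union–find structure on positions, with relation $\leftrightarrow^0$, that relabels the smaller class at each union. It treats a link $(a,b)$ as the unions of $a+t$ and $b+t$ for $|t|\le u_0$. Its blocks have length $u_0$, and $\nu_0(x)=(\beta,\infty,0)$, where $\beta$ is the representative of $x$. Each position is relabelled at most $R$ times. So level $0$ satisfies Lemma 1, with $\sim$ in place of $\equiv_{2u}$ in (N2).

**Definition 3.** A *cut* is an endpoint of a registered range. A block of level $j$ is *watched* if it contains a position within distance $36u_j$ of a cut. The *zone* $Z_j$ is the union of these blocks.

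Watched blocks are opened at once. Note that $Z_j\subseteq Z_{j+1}$.

**Definition 4.** The *checkpoints* for length $\ell$ are
$$P_0(\ell)=\{t\in[0,\ell): d_\ell(t)<r_1\},$$
$$P_j(\ell)=\{t\in[0,\ell): r_j\le d_\ell(t)<r_{j+1}\text{ and }u_j\mid d_\ell(t)\}\qquad(1\le j<H).$$

There are $O(R)$ checkpoints in all. For $j\ge1$, every $t$ with $r_j\le d_\ell(t)<r_{j+1}$ is within distance $u_j$ of $P_j(\ell)$, as one sees by moving $t$ towards the nearer end.

**Definition 5.** Fix a level $j<H$.

- A *break* is a position $x$ with $x-1,x\in Z_j$ and $\nu_j(x)\ne\nu_j(x-1)^+$.
- Every break is a *sample*. In addition, if $b\in Z_j$ is the first position in its cell with a cyclic name of the form $(\beta,p,0)$, then $b$ and $b+p$ are samples.
- A *probe* is a position $q=b+su_{j+1}$, where $b$ is a sample and $s\in\{-5,\dots,5\}$, such that $[q-4u_{j+1},\,q+4u_{j+1}]\subseteq Z_j$. Its *key* is the string of level-$j$ names on this interval.

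We store a key as its first name, followed by the relative positions and names of its later breaks. This encoding is canonical and takes $O(R^2)$ words. Three rules feed the levels.

- **Assert.** On the assertion $[a,a+\ell)\approx[b,b+\ell)$, unite $a+t$ and $b+t$ at level $0$ for each $t\in P_0(\ell)$. For $j\ge1$ and $t\in P_j(\ell)$, insert the link $(a+t,b+t)$ at level $j$.
- **Down.** Given a piece at level $j\ge1$, with first position $b$ and $\nu_j(b)=(\beta,p,t)$, insert the link $(b,\beta+t)$ at level $j-1$. If $p<\infty$, also insert $(\beta,\beta+p)$ there.
- **Up.** Given a probe $q$ of level $j<H$, look up its key in a dictionary for that level. If the key is stored with a position $q^*$, insert the link $(q,q^*)$ at level $j+1$. Otherwise store it with $q$. Entries are never removed.

A watched block becomes *dirty* when it is first watched and whenever it is reported. To *clean* a block of level $j$, apply Down to its pieces and Up to all level-$j$ probes within distance $6u_{j+1}$ of it. After each operation we clean blocks until none is dirty. The structure is then *saturated*.

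Links may open blocks outside the zones, but those blocks are never cleaned. This is why the work does not multiply from one level to the next.

### 4.3 Correctness

**Lemma 2.** *Every inserted link meets its precondition, and $m$ operations, including saturation, take time $O(mR^8)$. In a saturated structure:*

- **(S1)** *if $j\ge1$ and $x\in Z_j$, then $x\leftrightarrow^{j-1}\mathrm{pos}(\nu_j(x))$;*
- **(S2)** *if probes $q,q'$ of level $j$ have equal keys, then $q+t\leftrightarrow^{j+1}q'+t$ for all $|t|\le u_{j+1}$.*

The next lemma is proved from the top level downwards, and the one after it from the bottom level upwards.

**Lemma 3.** *In a saturated structure, if $x,y\in Z_j$ are joined by a path whose edges all have depth at least $r_j$, then $x\leftrightarrow^jy$.*

**Lemma 4.** *In a saturated structure, if $x,y\in Z_j$ and $x\equiv_{r_j}y$, then $\nu_j(x)=\nu_j(y)$.*

It follows that two registered ranges of equal length are related by $\sim$ exactly when their checkpoints have the same names. This gives Theorem 2.

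## 5 Congruence Closure

We first add reversal. The assertion $[a,a+\ell)\approx\mathsf{rev}[b,b+\ell)$ connects $a+t$ with $b+\ell-1-t$ for $0\le t<\ell$.

**Lemma 5.** *Theorem 2 remains true if assertions $I\approx\mathsf{rev}\,J$ are allowed.*

For Theorem 1, give every variable $v$ a one-position range $\langle v\rangle$, which has the sort of $v$. Give every sequence variable $S$ an interval $[S]$ of the length prescribed by $\alpha$, whose positions have the element sort of $S$. These intervals are disjoint, and the nonempty ones are registered. Write $v\cong v'$ if $\langle v\rangle\sim\langle v'\rangle$.

The procedure applies the following rules to completion. It registers subranges as needed and skips assertions between empty intervals.

- **Horn.** When $v\cong v'$ holds for every premise $v\approx v'$ of a constraint, *activate* its conclusion. Activating $\bot$ gives $\mathsf{unsat}$.
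- **Eval.** Report $\mathsf{unsat}$ if an active arithmetic or length atom is false under $\alpha$. Do the same if an active atom equates $S$ with an application of a sequence operator whose length under $\alpha$ differs from that of $S$.
- **Copy.** For an active atom that passes Eval, assert the following.
  - For $v\approx v'$: $\langle v\rangle\approx\langle v'\rangle$.
  - For $S\approx\mathsf{unit}(v)$: $[S]\approx\langle v\rangle$.
  - For $S\approx T_1+\!\!+\cdots+\!\!+T_k$: the consecutive parts of $[S]$ equal $[T_1],\dots,[T_k]$.
  - For $S\approx\mathsf{extract}(T,i,j)$: $[S]$ equals the selected part of $[T]$.
  - For $S\approx\mathsf{rev}(T)$: $[S]\approx\mathsf{rev}[T]$.
  - For $S\approx\mathsf{update}(T,i,v)$ with $i$ in bounds: $[S]$ and $[T]$ agree before and after index $i$, and index $i$ of $[S]$ equals $\langle v\rangle$. With $i$ out of bounds: $[S]\approx[T]$.
  - For $v\approx\mathsf{nth}(S,i)$ with $i$ in bounds: $\langle v\rangle$ equals index $i$ of $[S]$.
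- **Int.** For integer variables $i,j$ with equal values, assert $\langle i\rangle\approx\langle j\rangle$. If $i\cong j$ and their values differ, report $\mathsf{unsat}$.
- **Ext.** If $S\cong T$, report $\mathsf{unsat}$ when their lengths differ, and otherwise assert $[S]\approx[T]$. Conversely, for $S,T$ of the same sort, assert $\langle S\rangle\approx\langle T\rangle$ if both are empty or $[S]\sim[T]$.
- **Cong.** If $v\approx f(\bar v)$ and $v'\approx f(\bar v')$ are active and $\bar v\cong\bar v'$ componentwise, assert $\langle v\rangle\approx\langle v'\rangle$. Here $f$ is uninterpreted, or it is $\mathsf{nth}$ applied out of bounds.

None of these rules branches.

## 6 Limits

Without the assignment $\alpha$, the problem is undecidable. Gambhir [7] proves this for conjunctions of word equations and length equalities over a binary alphabet. The two letters can be represented by two distinct elements, since a solution over a larger alphabet maps letter by letter to a binary one.

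If a sort can be required to have exactly three elements, then disequalities express 3-colourability. The problem is then NP-hard even when $\alpha$ is given.

Finally, consider an operation *undo* that retracts the latest assertion still in force.

**Theorem 3.** *Unless the Strong Exponential Time Hypothesis (SETH) fails, there is no $\varepsilon>0$ for which $m$ operations of Theorem 2, together with undo, can be processed in time $O(m^{2-\varepsilon})$. This holds even if $N\le m$ and only the connectivity of one fixed pair of positions is tested.*

Thus, under SETH, rebuilding our structure after every undo has essentially the best possible worst-case dependence on $m$.

## 7 Conclusion

For given lengths and integer values, and without finite sorts or retraction, Horn reasoning about sequences costs only a polylogarithmic factor more than reading the input. This includes cyclic equations, nested sequences, and the equality propagation that theory combination requires.

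We have not implemented the procedure or tried to optimize the exponent $8$. A natural next step is to derive arithmetic lemmas from a conflict, so that one run excludes many assignments $\alpha$ at once.

## A Appendix

### A.1 Proof of Lemma 1

Two facts follow from the definition of links:
$$x\leftrightarrow_w y\ \Longrightarrow\ x+t\leftrightarrow_{w+|t|}y+t,\tag{1}$$
$$x\leftrightarrow_w y\ \Longrightarrow\ x\equiv_{4u-w}y\qquad(w\le4u).\tag{2}$$

**Ranks and marks.** There are at most $N+640R<2^R$ open cells, and hence fewer than $2^R$ anchors of rank $0$. Creating an anchor of rank $i+1$ gives an heir to two anchors of rank $i$ that had none. So each rank has at most half as many anchors as the previous one, and all ranks are below $R$. Hence $w_i\le u+2D$, and (2) gives
$$x\leftrightarrow_{w_i}y\ \Longrightarrow\ x\equiv_{2u+2D}y.\tag{3}$$

An anchor $z$ of rank $i$ visits only positions in the $\leftrightarrow_{w_i}$-class of $o(z)$. If $z$ is still active at the end of a request, every visit placed or found its own mark at the visited position. Its marks then occupy exactly that class.

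**Claim 1.** *Let $c$ be an open cell whose root $z$ has rank $k$. Some position $y$, within distance $D$ of every position of $c$, satisfies $y\leftrightarrow_{w_k}o(z)$.*

Let $z_1$ have rank $i$ and heir $h$. Then $z_1$ visited a position in the cell of $o(h)$. By (1),
$$o(z_1)+e_1\leftrightarrow_{w_i+g}o(h)\qquad\text{for some }|e_1|<g.$$

Now let $z_2$ have rank $i$ and parent $h$. Either $h$ is its own heir, or $z_2$ visited a position $x$ in the same cell as a mark $(z_1,x')$, where $z_1$ has heir $h$. In the second case put $e=x'-x+e_1$, so that $|e|<2g$. Since $w_{i+1}=w_i+2g$, fact (1) gives
$$o(z_2)+e\ \leftrightarrow_{w_{i+1}}\ x'+e_1\ \leftrightarrow_{w_{i+1}}\ o(z_1)+e_1\ \leftrightarrow_{w_{i+1}}\ o(h).$$
In both cases, $o(z_2)+e\leftrightarrow_{w_{i+1}}o(h)$ for some $|e|<2g$. By (1) again, $y\leftrightarrow_{w_i}o(z_2)$ implies $y+e\leftrightarrow_{w_{i+1}}o(h)$.

Start with $y$ at the left end of $c$ and apply this along the chain of parents. The total displacement is at most $2(R-1)g\le D-g$, which proves the claim.

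If the root is active, then $(z,y)$ is a mark, so every position of $c$ has a candidate. An open position without candidates therefore lies in a periodic cell, and $\nu$ is well defined.

**Periodic cells.** Let $W(x)$ be the current $\sim$-class of $x$. Let $c$ be periodic, with root $z$ of period $p_c<g$. Then $z$ visited some positions $x$ and $x+p_c$. By (3), the windows of radius $2u+2D$ around $x$, $x+p_c$ and the position $y$ of Claim 1 are equal. So $W$ has period $p_c$ on the positions within distance $2u$ of $c$. Let $\omega_c$ be the extension of this part of $W$ to a sequence on $\mathbb Z$ with period $p_c$.

**Claim 2.** *In a group with leader $K$ and period $p$, the sequence $\omega_K$ has period $p$. Every member $c$ satisfies $\omega_c(x)=\omega_K(x+f_c)$ for all $x$.*

Keep $W$ fixed, and use induction on the applications of Join so far. The claim holds for a new group. Consider a Join for $(a,b)$, $c$ and $c'$, with leaders $K$ and $K'$.

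By (2), the sequences $x\mapsto\omega_c(x)$ and $x\mapsto\omega_{c'}(x+b-a)$ agree on $4u+1\ge p_c+p_{c'}$ consecutive positions. Periodic sequences that agree on as many consecutive positions as the sum of their periods are equal [6]. The induction hypothesis now gives $\omega_K(x)=\omega_{K'}(x+\delta)$ for all $x$.

If $K=K'$, then $\omega_K$ is invariant under the shift by $\delta$. Otherwise the new offsets are correct, and $\omega_{K'}$ has the periods of both groups. The shifts that preserve a sequence on $\mathbb Z$ form a subgroup of $\mathbb Z$, so taking the gcd is correct in both cases. This proves the claim.

**(N1).** Let $x\leftrightarrow_u y$. For $|t|\le D$, fact (1) gives $x-t\leftrightarrow_{w_i}y-t$ for every rank $i$. So $x$ and $y$ have the same candidates. If they have any, their names agree.

Otherwise no position on a chain of generating pairs from $x$ to $y$ has a candidate. These positions are open, so they lie in periodic cells, and Join has been applied for each step. Join establishes $f_c\equiv b-a+f_{c'}\pmod p$. This congruence persists, because the offsets of a group are shifted together and $p$ is only replaced by divisors. Each step therefore preserves the name.

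**(N2).** For plain names, use (3) and $|t|\le D$. For a cyclic name, both $\beta+t$ and $\beta+p$ lie in the leader $K$, since $p<g$. For $|s|\le2u$, Claim 2 gives
$$W(x+s)=\omega_K(x+f_c+s)=\omega_K(\beta+t+s)=W(\beta+t+s).$$
In the same way, $W(\beta+s)=W(\beta+p+s)$.

**(N3).** Only $O(R)$ cells lie within distance $D$ of a block, and they hold $O(R^2)$ marks. Cut the block at cell boundaries and wherever the set of marks within distance $D$ changes. On each resulting interval, either one fixed mark supplies the least candidate or there is no candidate. In both cases the names advance by successor. A sweep lists the pieces in time $O(R^3)$.

**(N4).** The following are the *events* of a cell:

- a mark is placed in it;
- the anchor of one of its marks stops;
- it becomes periodic;
- its leader or its group's period changes.

A change of leader at least doubles the size of the cell's group, and a change of period at least halves the period. So each cell has $O(R)$ events. On each event we report the open blocks within distance $D$ of the cell. This covers all changes of names, and reports each block $O(R^2)$ times.

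After $k$ requests, every visited position lies in an open cell or within distance $2u$ of an end of a link. Hence there are $O(kR)$ relevant cells and anchors, and $O(kR^2)$ marks and events. Each link causes $O(R^2)$ visits and $O(R)$ Joins. We find these through search trees of marks and link ends, ordered by position.

To detect periodic cells, we pass a flag from cyclic anchors to their descendants, flagging each anchor once. Scanning a group is charged to the events of its members. Each of these $O(kR^2)$ steps, including a gcd computation, takes time $O(R)$. ∎

### A.2 Proof of Lemma 2

**Preconditions.** We use induction on time. The unions made by Assert are edges, and its links at level $j$ are edges of depth at least $r_j\ge4u_j$. The links of Down are valid by (N2), since $2u_j=4u_{j-1}$.

For Up, suppose that $q$ and $q^*$ had the same key, possibly at different times. For $|t|\le4u_{j+1}$, both $q+t$ and $q^*+t$ were then connected to the position of the same name. Connections persist, so $q\equiv_{4u_{j+1}}q^*$.

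**Time.** A cut makes $O(1)$ blocks watched at each level, so there are $O(mR)$ watched blocks. By (N4), each is cleaned $O(R^2)$ times, regardless of how many links are inserted. One cleaning reads $O(1)$ blocks and handles $O(R^2)$ pieces and probes. Each piece or probe costs $O(R^3)$ amortized time, for its dictionary access and its links. The total is
$$O(mR\cdot R^2\cdot R^2\cdot R^3)=O(mR^8).$$
Assert and the opening of watched blocks add only $O(mR)$ requests.

**(S1).** The names in the block of $x$ have not changed since it was last cleaned. Let $b$ be the first position of the piece that contained $x$ then. Write $\nu_j(b)=(\beta,p,t)$ and $x=b+e$, where $0\le e<g_j$.

Since $2g_j\le u_{j-1}$, the first link of Down gives $x\leftrightarrow^{j-1}\beta+t+e$. For a plain name, this position is $\mathrm{pos}(\nu_j(x))$. For a cyclic name we have $0\le t+e<2g_j$, so the link $(\beta,\beta+p)$ lets us reduce $t+e$ modulo $p$.

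**(S2).** Whether $q$ is a probe, and which key it has, depends only on the watched level-$j$ blocks within distance $6u_{j+1}$ of $q$. Consider the last cleaning of such a block. Since then, no such block has been added or has changed. So Up was applied to $q$ with its current key. The same holds for $q'$. Each of them therefore equals, or is linked to, the position stored with their common key. ∎

### A.3 Proof of Lemma 3

We use downward induction on $j$. No edge has depth at least $r_H$, so the case $j=H$ is trivial.

Let $j<H$, and call an edge of the path *shallow* if its depth is below $r_{j+1}=24u_j$. Both ends of a shallow edge lie in $Z_j$. They are related by $\leftrightarrow^j$, by Assert and the remark after Definition 4.

Deleting the shallow edges leaves subpaths whose edges have depth at least $r_{j+1}$. The ends $x',y'$ of each subpath lie in $Z_j\subseteq Z_{j+1}$. The induction hypothesis and (N1) give $\nu_{j+1}(x')=\nu_{j+1}(y')$. By (S1), $x'\leftrightarrow^jy'$. Transitivity completes the proof. ∎

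### A.4 Proof of Lemma 4

We use upward induction on the level. Since $r_0=0$, level $0$ is covered by Lemma 3. Assume the claim for level $j<H$, and put $u=u_{j+1}$. Let $x,y\in Z_{j+1}$ satisfy $x\equiv_{12u}y$. By (N1), it suffices to prove $x\leftrightarrow^{j+1}y$.

Take a path from $x$ to $y$. If all its edges have depth at least $12u$, Lemma 3 applies. Otherwise let $x'$ be the start of the first edge of smaller depth, and let $y'$ be the end of the last one. Both lie within distance $12u$ of a cut. Lemma 3 gives $x\leftrightarrow^{j+1}x'$ and $y\leftrightarrow^{j+1}y'$. The same two subpaths give $x'\equiv_{12u}x$ and $y\equiv_{12u}y'$, so $x'\equiv_{12u}y'$.

For $|t|\le6u$, the positions $x'+t$ and $y'+t$ lie within distance $18u=36u_j$ of a cut. They are related by $\equiv_{6u}$, and $6u\ge r_j$. By induction,
$$\nu_j(x'+t)=\nu_j(y'+t)\qquad(|t|\le6u).\tag{4}$$
It remains to show $x'\leftrightarrow^{j+1}y'$. There are two cases.

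1. *Some $x'+e$ with $|e|\le5u$ is a break at level $j$.* By (4), so is $y'+e$. Choose $s\in\{-5,\dots,5\}$ with $|e+su|\le u$. Then $x'+e+su$ and $y'+e+su$ are probes, and their keys agree by (4). Apply (S2) with $t=-(e+su)$.

2. *There is no such break.* By (4), there is none within distance $5u$ of $y'$ either. The names on these two intervals cannot be plain, since their last component would take $10u+1$ consecutive values. So they are cyclic, with a common $\beta$ and a common $p<g_j$.

   Let $b$ and $b'$ be the first positions named $(\beta,p,0)$ in the level-$j$ cells of $x'$ and $y'$. Since $4u+2g_j\le5u$, the positions $b$, $b+p$ and $b'$ are probes whose intervals contain no break. They have the same name, and hence the same key. By (S2),
   $$b'+t\ \leftrightarrow^{j+1}\ b+t\ \leftrightarrow^{j+1}\ b+p+t\qquad(|t|\le u).$$
   Write $x'=b+e$ and $y'=b'+e'$. Then $|e|,|e'|<g_j$, and $e\equiv e'\pmod p$ by (4). Thus $y'\leftrightarrow^{j+1}b+e'$, and steps of size $p$ lead from $b+e'$ to $x'$. ∎

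### A.5 Proof of Theorem 2

The *signature* of a registered range $[a,a+\ell)$ consists of $\ell$ and the names $\nu_j(a+t)$, for all $j<H$ and $t\in P_j(\ell)$. Each such position lies in $Z_j$, because $d_\ell(t)<24u_j$.

If $[a,a+\ell)\sim[b,b+\ell)$, then $a+t\equiv_{r_j}b+t$ for every $t\in P_j(\ell)$. By Lemma 4, the signatures agree in a saturated structure.

Conversely, suppose that two signatures agree, even at different times. By (N2), $a+t\sim b+t$ for $t\in P_0(\ell)$, and $a+t\equiv_{2u_j}b+t$ for $j\ge1$ and $t\in P_j(\ell)$. These positions and windows cover $[0,\ell)$, so the ranges are related by $\sim$.

Store each checkpoint with its block. After saturation, compute the signature of each new range, and of each range with a checkpoint in a block that was just cleaned. Look it up in a dictionary. If it is present, merge the class of the range with that of the range stored there. Otherwise store it. By the two preceding paragraphs, this maintains exactly the required partition.

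A range has $O(R)$ checkpoints, so its signature is recomputed $O(R^3)$ times. Each computation costs $O(R^4)$. This is within the bound of Lemma 2. ∎

### A.6 Proof of Lemma 5

Let $\mu(x)=2N-1-x$, and run the structure of Theorem 2 on $[0,2N)$. In this proof, *endpoint* means an endpoint of a range registered by the user or of its image under $\mu$. We simulate each operation by $O(1)$ operations.

- To register $I$, register $I$ and $\mu I$. For each $x\in[0,2N)$ within distance $1$ of their endpoints, register $\{x\}$ and $\{\mu x\}$ and assert $\{x\}\approx\{\mu x\}$.
- For $I\approx J$, assert $I\approx J$ and $\mu I\approx\mu J$.
- For $I\approx\mathsf{rev}\,J$, assert $I\approx\mu J$ and $\mu I\approx J$.

Let $\sim$ be connectivity in the simulation. Let $\sim_0$ be connectivity by assertions of the last two kinds only; it is invariant under $\mu$. Write $x\simeq y$ if $x\sim_0y$ or $x\sim_0\mu y$. On $[0,N)$, this is the connectivity intended by the user, and ${\sim_0}\subseteq{\sim}\subseteq{\simeq}$. It remains to show that user ranges $I,J$ related pointwise by $\simeq$ are also related pointwise by $\sim$.

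Suppose that corresponding positions $x\in I$ and $y\in J$ have $x\not\sim y$. Then $x\sim_0\mu y$, so $y\not\sim\mu y$. Let $C$ be the $\sim_0$-class of $y$, so that $\mu C$ is the class of $x$. No member of $C$ or $\mu C$ lies within distance $1$ of an endpoint, since otherwise $y\sim\mu y$.

Consequently, for $z\in C\cup\mu C$, a user range or its image contains $z$ exactly when it contains $z+1$. The edges defining $\sim_0$ at $z+1$ are thus the translates of those at $z$. Hence $C+1$ and $\mu C+1$ are $\sim_0$-classes.

Moreover, $x+1\in I$ and $y+1\in J$, so $x+1\simeq y+1$. Therefore $\mu C+1$ equals either $C+1$ or $\mu(C+1)=\mu C-1$. The first case gives $y\sim\mu y$, a contradiction. The second is impossible for a finite nonempty set. ∎

### A.7 Proof of Theorem 1

We may assume that uninterpreted functions have arity at most two. To arrange this, replace $f(v_1,\dots,v_k)$ by $f_k(\cdots f_2(v_1,v_2)\cdots,v_k)$, using fresh uninterpreted sorts and variables for the intermediate results. Interpreting these sorts as sets of tuples shows that satisfiability and entailment are preserved. The layout of Section 5 then uses $O(N)$ positions. Every edge joins positions of the same sort.

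**Soundness.** Take an $\alpha$-model of the constraints. Label $\langle v\rangle$ with the value of $v$, and $[S]$ with the elements of $S$. By induction on rule applications, every active atom is true, connected positions have equal labels, and no rule reports $\mathsf{unsat}$. In particular, $v\cong v'$ implies that $v\approx v'$ is entailed.

**Model construction.** Suppose that the rules have been applied to completion without reporting $\mathsf{unsat}$. By induction on sorts, we define an injective map from the classes of positions of each sort to values of that sort.

1. For an uninterpreted sort, take an infinite domain and give the classes distinct elements.
2. For $\mathsf{Int}$, the class of $\langle i\rangle$ receives $\alpha(i)$. By rule Int, this is well defined and injective. The other classes receive distinct integers greater than $N$.
3. For $\mathsf{Seq}(\sigma)$, the class of $\langle S\rangle$ receives the sequence of values already given to the positions of $[S]$. This is well defined by the first half of Ext. It is injective by the second half and by injectivity at $\sigma$. The other classes receive distinct sequences of length greater than $N$.

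Give each variable $v$ the value of $\langle v\rangle$. This respects $\alpha$, and two variables of the same sort have equal values exactly when they are related by $\cong$. By Cong, the active applications define partial functions for the uninterpreted symbols and for out-of-bounds $\mathsf{nth}$. Extend these functions arbitrarily.

The other active atoms hold by Eval and Copy. A constraint whose conclusion was not activated has a premise $v\approx v'$ with $v\not\cong v'$, and that premise is false. We have thus built an $\alpha$-model of all the constraints. Together with soundness, this shows that $\cong$ is exactly entailed equality, and it proves the last sentence of the theorem.

**Time.** Copy makes $O(n)$ registrations and assertions. For each class of registered ranges, keep one member of the form $\langle v\rangle$ and one of the form $[S]$, where they exist. Then Int and Ext need $O(1)$ checks per reported merge. They also need one dictionary lookup per new variable, to find an equal integer value or an empty sequence of the same sort.

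For Horn and Cong we use the smaller-half method [5]. Each $\cong$-class lists its variables and their occurrences in premises and argument positions. On a merge, we scan the shorter list. We update the counters of unsatisfied premises, and look up each affected application under its symbol and its new argument classes. Each occurrence is scanned $O(\log n)$ times.

Assertions between ranges already known to be equal are skipped. Every remaining assertion of Int, Ext or Cong merges two classes of registered ranges, so there are $O(n)$ of them. Lemma 5 now gives total time $O(n\log^8N)$. ∎

### A.8 Proof of Theorem 3

The Orthogonal Vectors problem asks whether two sets $A,B\subseteq\{0,1\}^d$, each of size $k$, contain vectors $a\in A$ and $b\in B$ with disjoint supports. Unless SETH fails, it has no algorithm with running time $O(k^{2-\varepsilon}\,\mathrm{poly}(d))$ for any $\varepsilon>0$ [19]. We reduce from it, following the pattern of dynamic lower bounds in [1].

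Take disjoint ranges $X_1,Y_1,\dots,X_d,Y_d$ of length $k$, and two further positions $s$ and $t$. Register these ranges and all single positions. If the $i$th vector of $A$ has support $c_1<\dots<c_h$, assert
$$s\approx X_{c_1}[i],\quad Y_{c_1}[i]\approx X_{c_2}[i],\quad\dots,\quad Y_{c_h}[i]\approx t.$$
If its support is empty, assert $s\approx t$.

For each $b\in B$, assert $X_c\approx Y_c$ for every $c$ with $b_c=0$. Test whether $s\sim t$, and then undo these assertions.

The chains for different $i$ share only $s$ and $t$. The $i$th chain is complete exactly when $b$ is zero on the support of the $i$th vector of $A$. So some test succeeds exactly when an orthogonal pair exists. The reduction uses $m=\Theta(kd)$ operations on $N=2kd+2\le m$ positions. Total time $O(m^{2-\varepsilon})$ would therefore refute SETH. ∎
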